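\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Sparse Phase Retrieval: A Two-Pass Algorithm and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the recovery of a sparse signal from the magnitudes of sparse
random measurements. Jaganathan, Oymak and Hassibi showed that
$m=O(k\log n)$ pairs of such measurements determine a $k$-sparse signal
of length $n$ up to a global phase, with high probability and in $O(mn)$
time. Their proof treats the support, the magnitudes and the phases
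separately, and relies on the Erd\H{o}s--R\'enyi connectivity theorem.

In this work, we give a shorter, self-contained proof for the same
measurements. One formula yields both the support and the magnitudes,
and one scan of the measurements then yields the phases. No random graph
theory, concentration estimate or spanning tree is used. The failure
probability is at most $n^2e^{-m/(8k)}$ for all $2\le k\le n$.
\end{abstract}

\section{Introduction}

Detectors in optics and crystallography record the intensity of a wave
and discard its phase. Reconstructing a signal from data of this kind is
called phase retrieval. When only $k$ of the $n$ entries of the signal
are non-zero, one hopes for an efficient algorithm that uses not many
more than $k$ measurements.

Jaganathan, Oymak and Hassibi \cite{JOH} pointed out that the guarantees
then available for convex methods called for about $k^2$ Fourier or
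Gaussian measurements. They went on to prove that $O(k\log n)$ suffice
for a particular ensemble of sparse random vectors
\cite[Theorem V.4]{JOH}. Later authors changed the measurements in order
to gain robustness \cite{BM,IVW}, or to reduce their number to $O(k)$
\cite{SUPER,PhaseCode,Nakos,LiNakos}.

Here we keep the original ensemble and simplify the proof of that
theorem. There are two observations. First, the zero and non-zero
entries need not be treated separately: every squared magnitude is the
minimum of a list of observed ratios. Second, the phases can be found by
reading the measurements once, in the order given, because each
measurement shrinks the expected ratio of unknown to known phases by a
fixed factor.

Section II describes the measurements, and Section III reviews the
earlier proof and the ideas we borrow. Section IV gives the algorithm.
Section V analyzes its second pass and states the theorem, whose proof
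is completed in the appendix.

\section{Problem Formulation}

Fix $\x\in\mathbb{C}^n$ with support $S$. As in \cite{JOH}, the sparsity
is $k=|S|$, and $k\ge 2$. Let $\z_i,\ab_i,\bb_i$, $1\le i\le m$, be
vectors of length $n$ whose entries are all independent. The entries
$a_{ij}$ and $b_{ij}$ are uniform on the unit circle, and
\begin{equation}\label{design}
z_{ij}\sim
\begin{cases}
\mathcal{N}(0,1) & \text{with probability } 1/k,\\
0 & \text{otherwise.}
\end{cases}
\end{equation}
We are given these vectors and the numbers
\begin{equation}\label{meas}
u_i=|\langle\ab_i\cdot\z_i,\x\rangle|^2,\qquad
v_i=|\langle\bb_i\cdot\z_i,\x\rangle|^2,
\end{equation}
where $\cdot$ is the entrywise product and
$\langle\mathbf{c},\x\rangle=\mathbf{c}^*\x$. We refer to the data with
index $i$ as \emph{row $i$}. The task is to find $\x\x^*$, that is, to
find $\x$ up to a global phase. As in \cite{JOH}, the data and the
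arithmetic are exact. Logarithms are natural.

Let $T_i=\{j\in S: z_{ij}\ne0\}$ be the part of the support seen by row
$i$. Expanding the square gives
\begin{equation}\label{expand}
u_i=\sum_{j\in T_i}z_{ij}^2|x_j|^2
+2\!\!\sum_{\{j,l\}\subseteq T_i}\!\!
z_{ij}z_{il}\,\Re(\alpha_{ijl}\,x_j\bar x_l),
\end{equation}
where $\alpha_{ijl}=\bar a_{ij}a_{il}$ and the second sum runs over
two-element subsets. The same identity holds for $v_i$ with
$\beta_{ijl}=\bar b_{ij}b_{il}$. For fixed $i$ and $j\ne l$, the numbers
$\alpha_{ijl}$ and $\beta_{ijl}$ are independent and uniform on the unit
circle.

\section{Background}

The proof in \cite{JOH} has three stages. Rows with $|T_i|=0$ are
counted by the law of large numbers, and a union bound shows that they
reveal $S$. A second union bound shows that rows with $|T_i|=1$ reveal
the magnitudes. Rows with $|T_i|=2$ give relative phases and form the
edges of a graph on $S$. These rows are counted in turn, the graph is
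compared with an Erd\H{o}s--R\'enyi graph, the connectivity theorem
\cite{ER} is invoked, and the phases are propagated along a spanning
tree. We keep the use of rows with $|T_i|\le2$, and the two linear
equations that determine a relative phase. We replace the five
probability estimates by one union bound and one application of Markov's
inequality.

We know of no other proof for the measurements \eqref{meas}. SUPER
\cite{SUPER} and PhaseCode \cite{PhaseCode} use trigonometric weights,
and their analyses rest on giant components of random graphs. The
simpler scheme of Li and Nakos \cite{LiNakos} again quotes the
connectivity theorem. There are short arguments in \cite{IVW,Nakos}, but
they use products of a phase retrieval matrix and a compressed sensing
matrix, and so do not apply to \eqref{meas}.

Several of our ingredients are borrowed. PhaseCode
\cite[Section IV-A]{PhaseCode} recognizes rows with $|T_i|=1$ by the
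equality of differently modulated measurements, and both it and SUPER
grow a cluster of solved entries. Estimating an entry by the least of
several overestimates is the idea of the count-min sketch \cite{CM}. The
process in Lemma \ref{spread} is the classical epidemic with pairwise
contacts, usually analyzed through sums of geometric waiting times
\cite{Aspnes}. We instead contract a potential and apply Markov's
inequality, which is the multiplicative drift method \cite{DJW,DG}. The
potential is suggested by the logistic equation $F'=F(1-F)$ for this
epidemic (see \cite{Aldous}), along which $(1-F)/F$ decays
exponentially. Our contribution is the resulting proof, which assumes no
result from any of these papers.

\section{Recovery Algorithm}

By \eqref{expand}, the random phases enter a measurement only through
its cross terms. The first pass of Algorithm \ref{algo} therefore uses
the test $u_i=v_i$ to select rows without cross terms. The second pass
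maintains a set $K$ of solved entries and enlarges it whenever the
current row permits. A row that is of no use when it is read is never
revisited.

\begin{algorithm}
\caption{Two-Pass Phase Retrieval}\label{algo}
\textbf{Input:} $\z_i,\ab_i,\bb_i,u_i,v_i$ for $1\le i\le m$\\
\textbf{Output:} An estimate $\w$ of $\x$, up to a global phase
\begin{enumerate}[1.]
\item For $1\le j\le n$, compute
\begin{equation}\label{min}
r_j=\min\{u_i/z_{ij}^2 \;:\; z_{ij}\ne0,\ u_i=v_i\}.
\end{equation}
\item Let $s$ be the least index with $r_s>0$. Set $K=\{s\}$,
$w_s=\sqrt{r_s}$, and $w_j=0$ for $j\ne s$.
\item For $i=1,\dots,m$: if $\{h: z_{ih}r_h\ne0\}$ is a pair $\{j,l\}$
with $j\notin K$ and $l\in K$, add $j$ to $K$ and find $w_j$ from the
two real linear equations
\begin{equation}\label{lin}
\begin{aligned}
u_i&=z_{ij}^2r_j+z_{il}^2r_l+2z_{ij}z_{il}\Re(\alpha_{ijl}w_j\bar w_l),\\
v_i&=z_{ij}^2r_j+z_{il}^2r_l+2z_{ij}z_{il}\Re(\beta_{ijl}w_j\bar w_l).
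\end{aligned}
\end{equation}
\item Return $\w$. (If a step is undefined, report failure.)
\end{enumerate}
\end{algorithm}

Each pass spends $O(n)$ operations on a row, so the running time is
$O(mn)$. Since $|K|\le\min(m+1,n)$, the non-zero entries of $\w\w^*$ can
be listed within the same time.

\section{Phase Retrieval as a spreading process}

\subsection{Growth of the solved set}

Let $K_0=\{\min S\}$. Put $K_i=K_{i-1}\cup T_i$ if $T_i$ is a pair with
exactly one element in $K_{i-1}$, and put $K_i=K_{i-1}$ otherwise. These
sets are defined from the true support, whether or not the first pass
succeeds. When it does, they are the successive values of $K$. We will
use the elementary bound $(1-1/k)^k\ge1/4$, valid for $k\ge2$.

\begin{lem}\label{spread}
$\Pro(K_m\ne S)\le(k-1)^2e^{-m/(8k)}$.
\end{lem}

\begin{proof}
Let $\Phi_i=k/|K_i|-1$ be the ratio of unsolved to solved entries of the
support. Condition on the first $i-1$ rows and write $t=|K_{i-1}|$. The
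set grows exactly when $T_i$ is one of $t(k-t)$ pairs, each of which has
probability
\begin{equation}\label{pair}
\frac1{k^2}\Big(1-\frac1k\Big)^{k-2}\ge\frac1{4k^2}.
\end{equation}
In that case $\Phi$ drops by $\frac kt-\frac k{t+1}\ge\frac k{2t^2}$,
and otherwise it is unchanged. The expected drop is thus at least
\[
\frac{t(k-t)}{4k^2}\cdot\frac{k}{2t^2}=\frac{\Phi_{i-1}}{8k}.
\]
Since $\Phi_0=k-1$, it follows that $\E\,\Phi_m\le(k-1)e^{-m/(8k)}$. If
$K_m\ne S$ then $\Phi_m\ge1/(k-1)$, so Markov's inequality gives the
claim.
\end{proof}

\subsection{Recovery guarantee}

The following is \cite[Theorem V.4]{JOH}, with an explicit constant and
an explicit failure probability.

\begin{thm}\label{main}
Let $\x\in\mathbb{C}^n$ be any vector of sparsity $k\ge2$. Given the
measurements \eqref{meas}, Algorithm \ref{algo} runs in $O(mn)$ time and
returns $\w$ with $\w\w^*=\x\x^*$ with probability at least
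\[
1-n^2e^{-m/(8k)}.
\]
In particular, it succeeds with probability at least $1-1/n$ whenever
$m\ge24k\log n$.
\end{thm}

\noindent{\bf Remark:} The algorithm does not use $k$, so it also covers
the design proposed in \cite{JOH} for unknown sparsity. Take $m$ rows
with each of $\kappa=2,4,\dots,2^{\lceil\log_2n\rceil}$ in place of $k$
in \eqref{design}, and run it once on all the rows. In the block with
$k\le\kappa<2k$, the lower bounds \eqref{pair} and \eqref{isolate}
become $1/(16k^2)$ and $1/(8k)$. The other blocks do no harm, because
the almost sure statements in the proof hold at every density and $\Phi$
never increases. The failure probability is then at most
$n^2e^{-m/(32k)}$.

\medskip
It remains to check that the two passes compute the correct values. We
do this in the appendix.

\appendix
\noindent{\bf Proof of Theorem \ref{main}}
\begin{proof}
The running time was established in Section IV. A global phase changes
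neither the data nor $\x\x^*$, so we may assume that the first non-zero
entry of $\x$ is positive.

\medskip
\noindent{\bf Support and magnitudes:}
Almost surely, for every $i$,
\begin{equation}\label{test}
u_i=v_i\iff|T_i|\le1.
\end{equation}
Indeed, if $|T_i|\le1$, then \eqref{expand} has no cross terms.
Otherwise take distinct $j,l\in T_i$. Given $T_i,\ab_i,\bb_i$, the
difference $u_i-v_i$ is a polynomial in the independent Gaussians
$(z_{ih})_{h\in T_i}$. Its coefficient of $z_{ij}z_{il}$ is
$2\Re((\alpha_{ijl}-\beta_{ijl})x_j\bar x_l)$, which is almost surely
non-zero, and a non-zero polynomial vanishes only on a null set.

Every ratio in \eqref{min} is therefore at least $|x_j|^2$. This is
trivial for $j\notin S$, while for $j\in S$ the test \eqref{test} forces
$T_i=\{j\}$ and the ratio equals $|x_j|^2$. Moreover, for every $j$, a
row with $z_{ij}\ne0$ and $T_i\subseteq\{j\}$ contributes exactly
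$|x_j|^2$ to \eqref{min}. Each row is of this kind, independently, with
probability at least
\begin{equation}\label{isolate}
\frac1k\Big(1-\frac1k\Big)^{k}\ge\frac1{4k}.
\end{equation}
By a union bound, $r_j=|x_j|^2$ for all $j$, except with probability at
most $ne^{-m/(4k)}$.

\medskip
\noindent{\bf Phases:}
Suppose that $r_j=|x_j|^2$ for all $j$. Then
$\{h:z_{ih}r_h\ne0\}=T_i$, so $K=K_i$ after row $i$. We show by
induction that $w_l=x_l$ for all $l\in K$. This holds initially by our
choice of global phase. When $j$ is added to $K$, the value $w_j=x_j$
solves \eqref{lin}, by \eqref{expand}. If $x_j+d$ were another solution,
with $d\ne0$, then $\alpha_{ijl}d\bar x_l$ and $\beta_{ijl}d\bar x_l$
would both be non-zero and purely imaginary. This would force
$\alpha_{ijl}=\pm\beta_{ijl}$, which almost surely holds for no $i$ and
$j\ne l$. Hence $w_j=x_j$, and the algorithm returns $\w=\x$ provided
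that $K_m=S$.

\medskip
By Lemma \ref{spread}, the total probability of failure is at most
\[
ne^{-m/(4k)}+(k-1)^2e^{-m/(8k)}\le n^2e^{-m/(8k)}.\qedhere
\]
\end{proof}

\end{document}
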